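\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\IG}{\mathfrak{I}}
\newcommand{\CI}{\mathbb{C}_{\mathrm I}(\IG)}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fs}{\mathbf{s}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\bZ}{\bar{\mathbf{Z}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\idx}[1]{[\![#1]\!]}

\begin{document}

\title{Deterministic Identification for Peak-Constrained Inverse Gaussian Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
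\maketitle

\begin{abstract}
Salariseddigh and Deppe showed that the identification capacity of the memoryless inverse Gaussian (IG) channel, with deterministic encoding, a peak time constraint and codebooks of size $2^{(n\log n)R}$, lies between $1/4$ and $3/2$. We give a short, self-contained proof, which also lowers the upper bound to $1/2$. For achievability, we take words of equal norm from a greedy code and decode with one linear test, so that only the mean and variance of the noise are used. For the converse, we differentiate the square root of the IG density and count subcubes. Using the words of the same greedy code as digits then shows that the capacity is exactly $1/2$.
\end{abstract}

\section{Introduction}

A receiver in Shannon's transmission problem \cite{S48} has to name the message that was sent. A receiver in the identification problem of Ahlswede and Dueck \cite{AD89} has one message in mind and only has to say whether that message was sent. The decoding regions may therefore overlap, and codebooks can be much larger. With deterministic encoding and a continuous input alphabet, their size is typically of the order $2^{(n\log n)R}$, where $n$ is the codeword length \cite{SPBD20,CDBW25}.

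The best rate $R$ on this scale is now known for several channels. For Gaussian noise, Vorobyev, Deppe and Boche \cite{VDB24} proved the upper bound $1/2$, and reached the earlier lower bound $1/4$ of \cite{SPBD20} with codes of large Hamming distance over equally spaced symbols. Boche, Deppe, Mahmoodi and Omidi \cite{Galaxy} reached $3/8$ using nested spheres and projection tests. Colomer, Deppe, Boche and Winter refined this construction to reach $1/2$ \cite{CDBW26a}, and extended it to channels that can simulate an interval of Bernoulli distributions \cite{CDBW26b}. Further treatments of Gaussian noise are the simplified scheme of \cite{CDBW26c} and the lattice codes of Huffmann and Boche \cite{HB26}.

The inverse Gaussian (IG) channel describes molecular communication in a flowing medium. Information is carried by the release time of a molecule, and the noise is the time the molecule needs to reach the receiver \cite{SEA12}. Salariseddigh and Deppe \cite[Th.~1]{SD26} proved that, under a peak time constraint, its deterministic identification capacity satisfies
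\begin{equation}\label{eq:SD}
\frac14\le\CI\le\frac32 .
\end{equation}
Their proof rests on five lemmas. Most of the effort goes into the converse, where a likelihood ratio that is singular for small delays has to be controlled.

In this paper we prove \eqref{eq:SD} directly, with $1/2$ in place of $3/2$. Two observations remove most of the work. First, an integer word has only polynomially many possible norms, so a code inside the input cube can be restricted to a sphere at no cost in rate. On a sphere, one inner product separates a codeword from all the others. Second, although the logarithm of the IG density is singular at the origin, its square root is continuously differentiable on the whole line. Small delays then need no separate treatment. A further short step, which is not needed for \eqref{eq:SD}, gives $\CI=1/2$.

The ingredients have the following origins. The greedy code is Gilbert's \cite{G52}, placed on equally spaced symbols as in \cite{VDB24}. Selecting a sphere by the pigeonhole principle is Behrend's device \cite{B46}. The tests are the projection tests of \cite{Galaxy,CDBW26a}; in particular, \cite[Th.~7]{CDBW26a} obtains the rate $1/4$ for Gaussian noise from one such test. Using codewords as digits is multilevel coding \cite{LS71}. Converses through square roots of output distributions appear in \cite{CDBW25} for finite output alphabets, and the bound on Hellinger distance by Fisher information is classical in statistics \cite{IH81}. A fidelity-based converse for the IG channel is proposed, and left open, in \cite[Sec.~IV]{SD26}. The inequality $\CI\ge1/2$ can already be deduced from \cite{CDBW26b} by comparing each arrival time with a threshold, so for the lower bounds our contribution is the proof. To our knowledge, the upper bound $1/2$ has not been proved before for this channel.

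\subsection{Notations}

Logarithms are to base $2$, and $\idx{M}=\{1,\dots,M\}$. Bold letters are vectors in $\mathbb{R}^n$, and $\one$ is the all-ones vector. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The $L^2$ norm of a function is $\|\cdot\|_{L^2}$.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:res} states and proves the results; the whole proof of \eqref{eq:SD} is in Subsections~\ref{sub:main}--\ref{sub:conv}. Section~\ref{sec:concl} compares the argument with earlier ones.

\section{Problem Setup, Model, and Preliminaries}
\label{sec:model}

The model and the definitions are those of \cite{SD26}.

\subsection{Channel Model}

Fix $\mu,\lambda,T>0$, where $T$ is the latest permitted release time. The IG channel $\IG$ maps an input $\fx\in[0,T]^n$ to $\fY=\fx+\fZ$. The delays $Z_1,\dots,Z_n$ are independent, each with density
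\begin{equation}\label{eq:pdf}
f(z)=\sqrt{\frac{\lambda}{2\pi}}\,z^{-3/2}\exp\Big(-\frac{\lambda(z-\mu)^2}{2\mu^2z}\Big),\qquad z>0,
\end{equation}
and $f(z)=0$ for $z\le0$. This density has mean $\mu$ and variance $\sigma^2=\mu^3/\lambda$. Put $\bZ=\fZ-\mu\one$. For fixed $\fv\in[0,1]^n$, the variable $\ip{\bZ}{\fv}$ has mean zero and variance $\sigma^2\|\fv\|^2\le n\sigma^2$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:cheb}
\Pr\big(|\ip{\bZ}{\fv}|\ge\delta\big)\le\frac{n\sigma^2}{\delta^2},\qquad \delta>0 .
\end{equation}

\subsection{Identification Coding}

\begin{definition}[Identification Code]
An $(n,M_n,e_1,e_2)$-code is a family of codewords $\fc_i\in[0,T]^n$ and measurable sets $\mathbb{D}_i\subseteq\mathbb{R}^n$, $i\in\idx{M_n}$, whose type I and type II error probabilities obey
\begin{align*}
P_{e,1}(j)&\triangleq\Pr(\fc_j+\fZ\notin\mathbb{D}_j)\le e_1 &&\text{for all } j,\\
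P_{e,2}(i,j)&\triangleq\Pr(\fc_i+\fZ\in\mathbb{D}_j)\le e_2 &&\text{for all } i\ne j .
\end{align*}
For $n\ge2$, its rate is $R_n=(\log M_n)/(n\log n)$.
\end{definition}

\begin{definition}[Identification Capacity]
A number $R>0$ is achievable if, for all $e_1,e_2\in(0,1)$, some sequence of $(n,M_n,e_1,e_2)$-codes has $\liminf_{n\to\infty}R_n\ge R$. The capacity $\CI$ is the supremum of the achievable numbers.
\end{definition}

It is enough to construct codes for large $n$, since a code with one message serves for the remaining lengths.

\section{Identification Capacity of the IG Channel}
\label{sec:res}

\subsection{Main Results}
\label{sub:main}

\begin{theorem}\label{th:bounds}
For all $\mu,\lambda,T>0$, the deterministic identification capacity of the IG channel with inputs in $[0,T]$ satisfies
\[
\frac14\le\CI\le\frac12 .
\]
In particular, \eqref{eq:SD} holds.
\end{theorem}

\begin{proof}
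By Proposition~\ref{pr:ach} below, every $b\in(0,1/4)$ is achievable. By Proposition~\ref{pr:conv} with $e_1=e_2=1/3$, no number above $1/2$ is achievable.
\end{proof}

\begin{proposition}[Achievability]\label{pr:ach}
For every $b\in(0,1/4)$ there is a sequence of codes for $\IG$ with $\liminf_{n\to\infty}R_n\ge b$ whose maximal error probabilities of both types tend to zero.
\end{proposition}

\begin{proposition}[Converse]\label{pr:conv}
There is a finite constant $J=J(\mu,\lambda)$ such that every $(n,M_n,e_1,e_2)$-code for $\IG$ with $e_1+e_2<1$ satisfies
\[
M_n\le\Big(1+\frac{T\sqrt{Jn}}{\gamma}\Big)^{n},\qquad\text{where }\gamma\triangleq\sqrt{1-e_1}-\sqrt{e_2}>0 .
\]
Hence $\limsup_{n\to\infty}R_n\le1/2$ for fixed $e_1,e_2$ with $e_1+e_2<1$.
\end{proposition}

The propositions are proved in Subsections~\ref{sub:ach} and~\ref{sub:conv}. Subsection~\ref{sub:gap} adds the following sharpening.

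\begin{theorem}\label{th:exact}
In the setting of Theorem~\ref{th:bounds}, $\CI=1/2$.
\end{theorem}

\subsection{Achievability (Lower Bound)}
\label{sub:ach}

Let $n\ge2$, $q=\lceil n^b\rceil\le n$ and $d=n/\log n$.

\textbf{Codebook Construction.}
Let $\mathbb{U}\subseteq\{0,\dots,q-1\}^n$ be a maximal set of words any two of which differ in at least $d$ coordinates. By maximality, each of the $q^n$ words arises from a member of $\mathbb{U}$ by changing fewer than $d$ coordinates. There are at most $2^n$ choices for the set of changed coordinates, and at most $q^d\le n^d=2^n$ choices for the new symbols. Hence
\begin{equation}\label{eq:greedy}
|\mathbb{U}|\ge(q/4)^n .
\end{equation}
The squared norm of a word is an integer in $[0,nq^2)$. So $\mathbb{U}$ contains $M_n\ge|\mathbb{U}|/(nq^2)$ words $\fu_1,\dots,\fu_{M_n}$ of the same norm.

\textbf{Rate Analysis.}
By \eqref{eq:greedy}, $\log M_n\ge bn\log n-2n-3\log n$, and thus $\liminf_{n\to\infty}R_n\ge b$.

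\textbf{Encoding and Decoding.}
Put $\fv_i=\fu_i/q\in[0,1]^n$ and $\delta=Td/(4q^2)$. Message $i$ is sent as $\fc_i=T\fv_i$, and message $j$ is accepted on
\[
\mathbb{D}_j=\big\{\fy:\ |\ip{\fy-\mu\one-\fc_j}{\fv_j}|<\delta\big\}.
\]

\textbf{Type I Error.}
If $\fc_j$ is sent, the inner product in the test is $\ip{\bZ}{\fv_j}$. By \eqref{eq:cheb} and $b<1/4$,
\[
P_{e,1}(j)\le\frac{n\sigma^2}{\delta^2}=\frac{16\sigma^2}{T^2}\cdot\frac{q^4\log^2n}{n}\longrightarrow0 .
\]

\textbf{Type II Error.}
Expanding the square shows that
\begin{equation}\label{eq:sphere}
\ip{\fu-\fu'}{\fu}=\tfrac12\|\fu-\fu'\|^2\qquad\text{whenever }\|\fu\|=\|\fu'\| .
\end{equation}
For $i\neq j$ we have $\|\fu_j-\fu_i\|^2\ge d$, and so $\ip{\fc_j-\fc_i}{\fv_j}\ge Td/(2q^2)=2\delta$. If $\fc_i$ is sent, the inner product in the test for $j$ is therefore at most $\ip{\bZ}{\fv_j}-2\delta$. Acceptance forces $\ip{\bZ}{\fv_j}>\delta$, so $P_{e,2}(i,j)\le n\sigma^2/\delta^2$ as well. Proposition~\ref{pr:ach} follows. \qed

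\subsection{Upper Bound (Converse Proof)}
\label{sub:conv}

\textbf{One Coordinate.}
Let $g=\sqrt f$. For $z>0$, $g(z)$ is a constant multiple of $z^{-3/4}e^{-\lambda z/(4\mu^2)-\lambda/(4z)}$, and $g'(z)$ is $g(z)$ times a polynomial in $1/z$. Both functions tend to zero as $z\downarrow0$ and decay exponentially as $z\to\infty$. Hence $g$ is continuously differentiable on $\mathbb{R}$, and $J\triangleq\int g'(z)^2\,dz$ is finite and positive. For $x\le x'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\int\big(g(y-x)-g(y-x')\big)^2dy\le(x'-x)\int\!\!\int_x^{x'}g'(y-s)^2\,ds\,dy=J(x'-x)^2 .
\end{equation}

\textbf{Codeword Separation.}
Let $G_i(\fy)=\prod_{t=1}^n g(y_t-c_{i,t})$, the square root of the output density for message $i$. Fix $i\ne j$ and put $\rho_t=\int g(y-c_{i,t})\,g(y-c_{j,t})\,dy\in[0,1]$. Since $\int g^2=1$, the bound \eqref{eq:shift} says that $2(1-\rho_t)\le J(c_{j,t}-c_{i,t})^2$. Using $1-\prod_t\rho_t\le\sum_t(1-\rho_t)$, we get
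\[
\|G_j-G_i\|_{L^2}^2=2\Big(1-\prod_{t=1}^n\rho_t\Big)\le J\,\|\fc_j-\fc_i\|^2 .
\]
On the other hand, the triangle inequality in $L^2(\mathbb{D}_j)$ gives
\[
\|G_j-G_i\|_{L^2}\ge\Big(\int_{\mathbb{D}_j}G_j^2\Big)^{1/2}-\Big(\int_{\mathbb{D}_j}G_i^2\Big)^{1/2}\ge\sqrt{1-e_1}-\sqrt{e_2}=\gamma .
\]
Thus $\|\fc_j-\fc_i\|\ge\gamma/\sqrt J$.

\textbf{Counting.}
Let $m=1+\lfloor T\sqrt{Jn}/\gamma\rfloor$ and cut $[0,T]^n$ into $m^n$ cubes of side $T/m$. Each has diameter $T\sqrt n/m<\gamma/\sqrt J$, so it contains the codeword of at most one message. Hence $M_n\le m^n$, which proves Proposition~\ref{pr:conv}. \qed

\subsection{Closing the Gap (Proof of Theorem~\ref{th:exact})}
\label{sub:gap}

Fix an integer $L\ge1$ and $0<b<1/(2L+2)$. We show that $Lb$ is achievable. Since $L/(2L+2)\to1/2$ as $L\to\infty$, this and Theorem~\ref{th:bounds} give Theorem~\ref{th:exact}. Take $q$, $d$ and $\mathbb{U}$ as in Subsection~\ref{sub:ach}, and let $Q=2q$.

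\textbf{Codebook Construction.}
Read a tuple $(\fu^{(1)},\dots,\fu^{(L)})\in\mathbb{U}^L$ as a list of digits in base $Q$, with partial sums
\[
\fs^{(k)}=\sum_{l=1}^kQ^{l-1}\fu^{(l)},\qquad 0\le k\le L .
\]
The entries of $\fs^{(k)}$ are integers in $[0,Q^k/2)$, because $(q-1)(Q^k-1)/(Q-1)<Q^k/2$. So the list $(\|\fs^{(k)}\|^2)_{k\in\idx{L}}$ takes at most $(nQ^{2L})^L$ values. Keep the tuples that share a most frequent list, and index them by $i\in\idx{M_n}$.

\textbf{Rate Analysis.}
By \eqref{eq:greedy}, $M_n\ge(q/4)^{nL}/(nQ^{2L})^L$, and thus $\liminf_{n\to\infty}R_n\ge Lb$.

\textbf{Encoding and Decoding.}
Put $\fv_i^{(k)}=Q^{-k}\fs_i^{(k)}\in[0,1]^n$ and $\delta=Td/(16Q^{L+1})$. Use $\fc_i=T\fv_i^{(L)}$ and
\[
\mathbb{D}_j=\big\{\fy:\ |\ip{\fy-\mu\one-\fc_j}{\fv_j^{(k)}}|<\delta\ \text{ for all }k\in\idx{L}\big\}.
\]

\textbf{Type I Error.}
By \eqref{eq:cheb}, the union bound and $(2L+2)b<1$,
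\[
P_{e,1}(j)\le\frac{Ln\sigma^2}{\delta^2}=\frac{256L\sigma^2}{T^2}\cdot\frac{Q^{2L+2}\log^2n}{n}\longrightarrow0 .
\]

\textbf{Type II Error.}
Let $i\ne j$, and let $k$ be the largest index with $\fu_i^{(k)}\ne\fu_j^{(k)}$. The higher digits cancel, so
\[
\fw\triangleq\fs_j^{(L)}-\fs_i^{(L)}=\fs_j^{(k)}-\fs_i^{(k)}
=Q^{k-1}\big(\fu_j^{(k)}-\fu_i^{(k)}\big)+\big(\fs_j^{(k-1)}-\fs_i^{(k-1)}\big).
\]
In the last expression, the first term has at least $d$ entries of modulus at least $Q^{k-1}$, and every entry of the second has modulus below $Q^{k-1}/2$. Hence $\|\fw\|^2\ge dQ^{2k-2}/4$. Since $\|\fs_j^{(k)}\|=\|\fs_i^{(k)}\|$, identity \eqref{eq:sphere} gives
\[
\ip{\fc_j-\fc_i}{\fv_j^{(k)}}=\frac{T\ip{\fw}{\fs_j^{(k)}}}{Q^{L+k}}=\frac{T\|\fw\|^2}{2Q^{L+k}}\ge\frac{Td\,Q^{k-1}}{8Q^{L+1}}\ge2\delta .
\]
If $\fc_i$ is sent, passing the $k$th test for $j$ therefore forces $\ip{\bZ}{\fv_j^{(k)}}>\delta$. By \eqref{eq:cheb}, $P_{e,2}(i,j)\le n\sigma^2/\delta^2\to0$. \qed

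\section{Conclusions and Discussion}
\label{sec:concl}

The deterministic identification capacity of the memoryless, peak-constrained IG channel is $1/2$ for all $\mu,\lambda,T>0$. The formula \eqref{eq:pdf} was used only to know that the variance is finite and that $\sqrt f$ is continuously differentiable on $\mathbb{R}$ with square-integrable derivative. Both theorems therefore hold, with the same proofs, for inputs in $[0,T]$ and any i.i.d.\ additive noise whose density has these two properties.

\subsection{Comparison with Earlier Proofs}

\textbf{Achievability.}
The proof in \cite{SD26} packs Euclidean balls, estimates their volume by Stirling's formula, and uses a distance decoder. That decoder is quadratic in the noise, and its analysis involves the fourth moment of the IG law and a separate estimate of a cross term. Subsection~\ref{sub:ach} replaces the volumes by a count of words. Its test is linear, so both error types reduce to the single bound \eqref{eq:cheb}.

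The one-test code of \cite[Th.~7]{CDBW26a} also has a short analysis, but it quotes a bound on spherical codes and is built for an average power constraint. The route to the IG channel through \cite{CDBW26b} needs, besides that bound, a reduction to binary outputs, nested spheres in orthogonal subspaces, and an estimate of the effect of inner layers on outer tests. It then uses a random rotation and concentration on the sphere to bring most codewords into the cube. Our codewords lie in the cube from the start. Moreover, equalizing the norms of the partial sums makes \eqref{eq:sphere} exact at every level, so no orthogonality between levels is required. This comparison does not cover the details of the Gaussian schemes in \cite{CDBW26c,HB26}, whose full texts we have not seen.

\textbf{Converse.}
The proof in \cite{SD26} compares output densities pointwise. It uses a tail bound near zero, the Borel--Cantelli lemma, an expansion of the likelihood ratio, a decomposition of the decoding region, and a second volume estimate. Comparing square roots in $L^2$ replaces the first four steps by \eqref{eq:shift} and the triangle inequality, and counting subcubes replaces the fifth. The obstacle to a fidelity argument noted in \cite{SD26} is the nonlinear exponent of the IG density. It does not arise here, because the fidelities $\rho_t$ are never evaluated and only $J<\infty$ is needed.

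\subsection{Open Problems}

For fixed errors with $e_1+e_2<1$, Proposition~\ref{pr:conv} gives $\log M_n\le\frac12n\log n+O(n)$. Our analysis matches only the leading term. It does not decide whether $\frac12n\log n-O(n)$ can be attained.

\end{document}
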